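\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The advantage of lattice-free cuts over Chv\'atal--Gomory cuts\\
for packing integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a packing set, $t$ rounds of split, $k$-branch split or $k$-lattice-free cuts can improve the linear relaxation by a factor exponential in $t$. We determine how much of this improvement is beyond the reach of Chv\'atal--Gomory (CG) cuts. The answer is a factor of $t+1$, for every $k$. A number of CG rounds that is polynomial in $k$ and $t$, and independent of the dimension, essentially attains this factor, and no number independent of the dimension does better. We also show that if the first two CG rounds gain a factor of at most $1+\epsilon$ and the integrality gap is $G>1$, then each of the stronger closures has rank $\Omega(\ln(1+k\epsilon G)/(k\epsilon))$. Thus, once CG cuts tail off, the known logarithmic lower bound in terms of the gap becomes linear. For split cuts the new bound is tight up to a constant factor for all $\epsilon\le1$ and $G\ge2$.

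\medskip
\noindent\textbf{Keywords.} Integer programming, packing, Chv\'atal--Gomory closure, split rank, multi-branch split rank, lattice-free rank
\end{abstract}

\section{Introduction}

\emph{Chv\'atal--Gomory (CG) cuts} \cite{Chv} are the most basic general cutting planes. They are special cases of \emph{split cuts} \cite{CKS}, which are in turn generalized by \emph{multi-branch split cuts} \cite{LR} and \emph{lattice-free cuts}. The closures of such families have been compared by inclusion \cite{CL,DGM} and, for corner relaxations, by approximation factors \cite{ABP,BBCM}.

For \emph{packing sets}, Bodur, Del Pia, Dey and Molinaro \cite{BDDM} proved that one round of any of these families improves the relaxation by a bounded factor. Hence the rank is at least logarithmic in the \emph{integrality gap}. They also showed that their bounds for split cuts are tight, but every one of their tight examples uses only CG cuts. This suggests a question that does not appear to have been considered: \emph{can the stronger families reduce the gap of a packing set at a geometric rate when CG cuts cannot?}

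In this paper we show that they cannot, and we find their exact advantage. After $t$ rounds it is a factor of $t+1$, regardless of the number of branches or facets allowed. The same method gives a lower bound on the rank that takes into account the progress made by the first two CG rounds. When this progress is small, the bound is linear in the gap. For covering polyhedra, in contrast, the advantage of a single round already grows with the number of branches or facets.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the results and relates them to earlier work. Sections~\ref{sec:pack} and~\ref{sec:cover} contain the proofs for packing and for covering.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector and $\ones$ for the all-ones vector. For $J\subseteq[n]$, the vector $c_J$ is obtained from $c$ by setting the entries outside $J$ to zero, and $x(J)=\sum_{j\in J}x_j$. Rounding and the positive part $c^+$ are taken entrywise. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

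\paragraph{Sets.}
Here a \emph{packing set} is a nonempty compact convex set $Q\subseteq\R^n_+$ such that $0\le y\le x\in Q$ implies $y\in Q$. As in \cite{BDDM}, it is \emph{well-behaved} if it contains every $e_j$. This can be arranged by deleting the variables that vanish at all its integer points. Let $h_Q(c)=\max\{c^\top x\mid x\in Q\}$. The integer hull $Q^I=\conv(Q\cap\Z^n)$ is again a packing set, and the integrality gap of a well-behaved $Q$ is
\[
\gap(Q)=\max_{c\in\R^n_+\setminus\{0\}}\frac{h_Q(c)}{h_{Q^I}(c)}=\min\{\alpha\ge1\mid Q\subseteq\alpha Q^I\}.
\]
More generally, $K\subseteq\alpha R$ for two packing sets means that $h_K(c)\le\alpha h_R(c)$ for all objectives $c\ge0$.

A \emph{covering polyhedron} is a set $\{x\in\R^n_+\mid Ax\ge b\}$ with nonnegative rational data. It is \emph{well-behaved} if $A_{ij}\le b_i$ for all $i,j$.

\paragraph{Closures.}
A family $\cM$ of open sets without integer points defines the closure
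\[
\cM(Q)=\bigcap_{M\in\cM}\conv(Q\setminus M).
\]
The family $\cS$ consists of the split sets $\{x\mid\pi_0<\pi^\top x<\pi_0+1\}$ with $(\pi,\pi_0)\in\Z^n\times\Z$. The family $\cS^k$ consists of the unions of at most $k$ split sets, so that $\cS^1$ and $\cS$ give the same closure. For $k\ge2$, the family $\cL^k$ consists of the sets without integer points that are defined by at most $k$ strict linear inequalities. These three families give the \emph{split}, \emph{$k$-branch split} and \emph{$k$-lattice-free} closures. Each of the closures preserves compactness, and it maps packing sets to packing sets \cite[Theorem~3]{BDDM}.

For a well-behaved packing set $Q$, the \emph{CG closure} and the \emph{aggregation closure} \cite{BDDMP} are
\begin{align*}
\cC(Q)&=\{x\in Q\mid \pi^\top x\le\floor{h_Q(\pi)}\ \text{ for all }\pi\in\Z^n_+\},\\
\cA(Q)&=\bigcap_{a\ge0,\ h_Q(a)\le1}\conv\{y\in\Z^n_+\mid a^\top y\le1\}.
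\end{align*}
Vectors $\pi$ with negative entries are not needed, because $h_Q(\pi)=h_Q(\pi^+)$. Both closures are packing sets, and $\cC(Q)$ contains both $\cA(Q)$ and $\cS(Q)$. For $\alpha\ge1$,
\begin{equation}\label{eq:cg}
Q\subseteq\alpha\,\cC(Q)\quad\Longleftrightarrow\quad h_Q(\pi)\le\alpha\floor{h_Q(\pi)}\ \text{ for all }\pi\in\Z^n_+ .
\end{equation}

All the closures above are monotone under inclusion and keep every integer point. We denote the $t$-fold iterate of a closure $\cM$ by $\cM^{(t)}$, and $\rank_\cM(Q)$ is the least $t$ with $\cM^{(t)}(Q)=Q^I$.

\section{Main results}\label{sec:main}

\subsection{Packing}

For $q>0$, call a vector $b\in\R^n_+$ \emph{$q$-coarse} if all its nonzero entries are at least $1/q$. Our upper bounds come from the next proposition. It says that for a point that nearly satisfies the coarse valid inequalities, a round of cuts changes the approximation factor almost additively.

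\begin{proposition}\label{prop:step}
Let $\cM\in\{\cS^k,\cL^k\}$, let $R$ be a well-behaved packing set, and let $g,q,\beta>0$. Suppose that $x\in gR$, and that $b^\top x\le\beta$ for every $q$-coarse $b$ with $h_{R^I}(b)\le1$ and $h_R(b)\le k+1$. Then
\[
x\in\big((1+k/q)\,g+\beta\big)\,\cM(R).
\]
\end{proposition}

The proof, in Section~\ref{sec:step}, treats the large and the small coefficients of a cut separately, as is customary in approximation schemes for knapsack problems. A related distinction, between CG cuts with small and with large right-hand side, underlies \cite{BZ,EFRW,Mas}.

\subsubsection{A tool for verifying the assumption of Proposition~\ref{prop:step}}

CG cuts approximate a coarse inequality in a number of rounds that does not depend on the dimension.

\begin{proposition}\label{prop:cg}
Let $K$ be a well-behaved packing set, and let $b$ be $q$-coarse with $h_{K^I}(b)\le1$. Let $u\ge1$ be an integer and put $N=6u^2q\,h_K(b)$. Then $b^\top x\le(1+1/u)^2$ is valid
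\begin{enumerate}
\item[(i)] for $\cC^{(r)}(K)$, whenever $r\ge3N+1$;
\item[(ii)] for $\cC(K)$, provided that $K\subseteq(1+\epsilon)\,\cC^{(2)}(K)$ for some $\epsilon>0$ with $N\le1/\epsilon$.
\end{enumerate}
\end{proposition}

For polytopes in $[0,1]^n$, a bound of the type~(i) was proved by Eisenbrand, Fiorini, Rohwedder and Wei \cite[Lemma~9 and Theorem~3]{EFRW}, by induction over the faces $x_j=1$. The proof in Section~\ref{sec:cg} uses instead a quadratic potential on the space of cut coefficients. This handles general integer variables and also yields~(ii). A different potential, defined on the space of the variables, is used in \cite{BN} to bound the split rank.

\subsubsection{Comparison of the CG closure with the stronger closures}

The following is our main result.

\begin{theorem}[Approximation by CG cuts]\label{thm:upper}
Let $\cM\in\{\cS^k,\cL^k\}$, $t\ge1$ and $0<\eta\le1$. There is an integer $T=O(k^2t^3/\eta^3)$ such that every well-behaved packing set $Q$, in any dimension, satisfies
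\[
\cC^{(T)}(Q)\subseteq(1+\eta)(t+1)\,\cM^{(t)}(Q).
\]
\end{theorem}

In particular, if the rank of $Q$ with respect to $\cM$ is $t\ge1$, then $O(k^2t^3)$ rounds of CG cuts bring the gap down to $2(t+1)$. The initial gap may be exponential in $t$.

\begin{theorem}[Tightness]\label{thm:lower}
For all integers $t,T\ge1$ and all $0<\eta\le1$, there is a well-behaved packing polytope $Q\subseteq[0,1]^n$ with
\[
\rank_\cS(Q)\le t,\qquad\gap(Q)\ge t+1-\eta,\qquad Q\subseteq(1+\eta)\,\cA^{(T)}(Q).
\]
\end{theorem}

Since $\cA^{(T)}(Q)\subseteq\cC^{(T)}(Q)$, the factor $t+1$ in Theorem~\ref{thm:upper} cannot be lowered for any $k$ and $t$ while keeping $T$ independent of the dimension. The theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. We do not know whether $T$ can be taken linear in $t$.

As far as we know, the only earlier factors independent of the dimension come from \cite[Theorem~4]{BDDM} and make no use of CG cuts. They are $2^t$ for $\cS$, $(2^k+1)^t$ for $\cS^k$ and $(k+1)^t$ for $\cL^k$. If $T$ may depend on $n$, then $O(n^2)$ CG rounds reach the integer hull of any polytope in $[0,1]^n$ \cite{DP}. A two-dimensional example in \cite[Observation~2]{BDDM} shows that a split cut need not be an aggregation cut. Our two theorems measure this difference: the advantage of $t$ split rounds over aggregation cuts is also exactly $t+1$.

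\subsubsection{Applications to the split, multi-branch split and lattice-free ranks}

If CG cuts make little progress at the start, then the stronger families progress only linearly for a long time.

\begin{theorem}[Tailing off]\label{thm:tail}
Let $\cM\in\{\cS^k,\cL^k\}$ and $0<\epsilon\le1$. Let $Q$ be a well-behaved packing set with $Q\subseteq(1+\epsilon)\,\cC^{(2)}(Q)$. Then, for all $t\ge1$,
\[
Q\subseteq(8t+1)(1+60k\epsilon)^t\,\cM^{(t)}(Q).
\]
If $kt\epsilon\le1$, the factor can be replaced by $\big(1+O((kt\epsilon)^{1/3})\big)(t+1)$.
\end{theorem}

\begin{corollary}\label{cor:rank}
In the setting of Theorem~\ref{thm:tail}, suppose that $G=\gap(Q)>1$. Then
\[
\rank_\cM(Q)\ge\frac{\ln(1+k\epsilon G)}{69\,k\epsilon}.
\]
If $k\epsilon G\le1$, then also $\rank_\cM(Q)\ge\big(1-O((k\epsilon G)^{1/3})\big)G-1$.
\end{corollary}

Both statements are proved in Section~\ref{sec:tail}. The lower bounds in terms of the gap in \cite{BDDM,BDDMP} are logarithmic in $G$. Corollary~\ref{cor:rank} is linear in $G$ as long as $k\epsilon G=O(1)$, and Theorem~\ref{thm:lower} shows that its limiting value $G-1$ is correct. For split cuts, the first bound has the right order throughout. Moreover, the hypothesis must involve two rounds.

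\begin{proposition}\label{prop:tight}
Let $0<\epsilon\le1$ and $G\ge2$. For each of the following, there is a well-behaved packing polytope $Q$ with $\gap(Q)\ge G$ that satisfies it:
\begin{enumerate}
\item[(i)] $Q\subseteq(1+\epsilon)\,\cC^{(2)}(Q)$ and $\rank_\cS(Q)=O(\ln(1+\epsilon G)/\epsilon)$;
\item[(ii)] $Q\subseteq(1+\epsilon)\,\cC(Q)$ and $\rank_\cC(Q)=O(\ln G)$.
\end{enumerate}
\end{proposition}

The polytope in~(ii) extends slightly beyond the unit cube. Inside the cube, a single weak CG round forces all later CG rounds to be weak.

\begin{theorem}[Tailing off in the cube]\label{thm:cube}
Let $\epsilon>0$, and let $Q\subseteq[0,1]^n$ be a well-behaved packing set with $Q\subseteq(1+\epsilon)\,\cC(Q)$. Then $\cC^{(i)}(Q)\subseteq(1+8\epsilon)\,\cC^{(i+1)}(Q)$ for all $i\ge1$. In particular, if $\epsilon\le1/17$, then Theorem~\ref{thm:tail} and Corollary~\ref{cor:rank} apply with $17\epsilon$ in place of $\epsilon$.
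\end{theorem}

This can be viewed as a stable form of the fact that a polytope whose support function is integral on $\Z^n$ has integral vertices \cite{EG}. Proposition~\ref{prop:tight} and Theorem~\ref{thm:cube} are proved in Sections~\ref{sec:tight} and~\ref{sec:cube}.

\subsection{Covering}

For covering polyhedra there is no factor independent of $k$, even when $t=1$. Below, $\cC$ is the usual CG closure of a rational polyhedron.

\begin{proposition}\label{prop:cover}
For all integers $d,T\ge1$, there are a well-behaved covering polyhedron $P$ and a nonnegative objective whose minimum is at most $3$ over $\cC^{(T)}(P)$, but at least $d$ over each of $\cS^{2d}(P)$ and $\cL^{5^d}(P)$.
\end{proposition}

\section{Proofs for packing problems}\label{sec:pack}

\subsection{Proof of Proposition~\ref{prop:step}}\label{sec:step}

We first show that a point can leave any member of $\cS^k$ or $\cL^k$ by a short downward move. For $\cS^k$ we use Olson's theorem \cite{Ols}: if $p$ is prime, then every sequence of more than $k(p-1)$ elements of $(\Z/p\Z)^k$ has a nonempty subsequence with sum zero. For $\cL^k$ we adapt the aggregation and rounding arguments of \cite{BDDM,BDDMP}.

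\begin{lemma}\label{lem:round}
For every $M\in\cS^k\cup\cL^k$ and $x\in\R^n_+$, there is $y\notin M$ with $0\le y\le x$ and $\ones^\top(x-y)\le k$.
\end{lemma}

\begin{proof}
\emph{Case of $\cS^k$.} Let the rows of $\Pi\in\Z^{k\times n}$ include the normals of the split sets that form $M$. Every $y$ with $\Pi y\in\Z^k$ lies outside $M$.

For a prime $p$, choose an entrywise maximal $w\in\Z^n$ with $0\le w\le\floor{px}$ and $\Pi w\equiv0\pmod p$. Form a sequence with $\floor{px_j}-w_j$ copies of the $j$th column of $\Pi$, for each $j$. By maximality, no nonempty subsequence sums to zero modulo $p$, so the sequence has at most $k(p-1)$ terms. Hence $y^p=w/p$ satisfies
\[
0\le y^p\le x,\qquad\Pi y^p\in\Z^k,\qquad\ones^\top(x-y^p)\le k+n/p.
\]
Any limit point of $y^p$ as $p\to\infty$ is the desired $y$.

\emph{Case of $\cL^k$.} Write $M=\{y\mid(a^i)^\top y<\delta_i,\ i\in[k]\}$ and put $\sigma=\ones^\top x-k$. Suppose that the nonempty polytope $\{y\mid0\le y\le x,\ \ones^\top y\ge\sigma\}$ is contained in $M$. Maximize $(a^i)^\top y$ over it and dualize the constraint $\ones^\top y\ge\sigma$. By linear programming duality there is $\mu_i\ge0$ such that $w^i=(a^i+\mu_i\ones)^+$ satisfies
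\[
(w^i)^\top x-\mu_i\sigma<\delta_i .
\]
The point $x$ is feasible for the packing program
\[
\max\{\ones^\top y\mid y\ge0,\ (w^i)^\top y\le(w^i)^\top x\ \text{ for } i\in[k]\}.
\]
This program has an integer feasible point $z$ with $\ones^\top z\ge\sigma$. If the program is bounded, round down a basic optimal solution, which has at most $k$ nonzero entries. Otherwise, round down a feasible point of sufficiently large value. For every $i$,
\[
(a^i)^\top z\le(w^i)^\top z-\mu_i\ones^\top z\le(w^i)^\top x-\mu_i\sigma<\delta_i .
\]
Thus $z\in M\cap\Z^n$, a contradiction.
\end{proof}

To prove the proposition, fix $M\in\cM$. The set $\conv(R\setminus M)$ is compact and contains the origin, so it is described by its valid inequalities of the form $c^\top y\le1$. It suffices to show that $c^\top x\le(1+k/q)g+\beta$ for each of them. Note that $c_j\le1$ for all $j$, since $e_j\in R\setminus M$.

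Let $J\subseteq\{j\mid c_j>0\}$. As $R$ is a packing set, $h_R(c_J)$ is attained at a point supported on $J$. Lemma~\ref{lem:round}, applied to that point, gives $y\in R\setminus M$ supported on $J$ with
\[
1\ge c^\top y=c_J^\top y\ge h_R(c_J)-k\|c_J\|_\infty .
\]
Likewise, $h_{R^I}(c_J)$ is attained at an integer point of $R$ supported on $J$. This point is outside $M$, so $h_{R^I}(c_J)\le1$.

Let $b$ keep the entries of $c$ that are at least $1/q$, and let $s$ keep those in $(0,1/q)$. By the previous paragraph, $b$ is $q$-coarse with $h_{R^I}(b)\le1$ and $h_R(b)\le k+1$, while $h_R(s)\le1+k/q$. Since $x\ge0$ and $x\in gR$,
\[
c^\top x\le b^\top x+s^\top x\le\beta+(1+k/q)\,g .
\]

\subsection{Proof of Proposition~\ref{prop:cg}}\label{sec:cg}

Write $K_i=\cC^{(i)}(K)$ and let $J$ be the support of $b$. Put
\[
\lambda=3u^2q,\qquad\pi=\ceil{\lambda b},\qquad V=\{v\in\Z^n\mid0\le v\le2u\ones_J\}.
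\]
Since $\ones_J\le qb$ and $(2u+1)q\le\lambda/u$, every $v\in V$ satisfies
\begin{equation}\label{eq:sandwich}
\lambda b\le\pi+v\le(1+1/u)\,\lambda b .
\end{equation}
Define
\[
f_i(v)=\floor{h_{K_i}(\pi+v)},\qquad\Phi_i=\max_{v\in V}\big(3f_i(v)-\|v\|_2^2\big).
\]
By \eqref{eq:sandwich}, $0\le f_{i+1}\le f_i\le2\lambda h_K(b)=N$ on $V$. As $0\in V$, the $\Phi_i$ form a nonincreasing sequence of integers in $[0,3N]$.

\medskip
\noindent\emph{Claim. If $\Phi_i=\Phi_{i+1}$, then $h_{K_{i+1}}(b)\le(1+1/u)^2$.}
\medskip

Let $v$ attain $\Phi_{i+1}$ and write $f=f_i$. Then $v$ also attains $\Phi_i$, and $f_{i+1}(v)=f(v)$. So there is $x\in K_{i+1}$ with $(\pi+v)^\top x\ge f(v)$. All points of $K_{i+1}$ satisfy the CG cuts $(\pi+w)^\top x\le f(w)$ for $w\in V$, and in particular $(\pi+v)^\top x=f(v)$. For $j\in J$ we obtain
\begin{align*}
x_j&\le f(v+e_j)-f(v)\le(2v_j+1)/3&&\text{if }v_j<2u,\\
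x_j&\ge f(v)-f(v-e_j)\ge(2v_j-1)/3&&\text{if }v_j>0.
\end{align*}
In each line, the first inequality comes from the CG cuts and the second from the optimality of $v$. The middle terms are integers. There are three cases.
\begin{itemize}
\item If $v_j=0$, then $x_j=0$.
\item If $0<v_j<2u$, then $x_j$ lies between two integers that differ by at most $2/3$, so $x_j$ is an integer.
\item If $v_j=2u$, then $x_j\ge(4u-1)/3\ge u$.
\end{itemize}
In all cases $x_j\le(1+1/u)\floor{x_j}$. Since $\floor{x}\in K^I$, it follows that $b^\top x\le1+1/u$. By \eqref{eq:sandwich},
\[
\lambda h_{K_{i+1}}(b)\le h_{K_{i+1}}(\pi+v)\le f(v)=(\pi+v)^\top x\le(1+1/u)^2\lambda,
\]
which proves the claim.

The sequence $(\Phi_i)$ decreases at most $3N$ times, so $\Phi_i=\Phi_{i+1}$ for some $i\le3N$. This gives~(i).

For~(ii), it suffices to show that $f_0=f_1$ on $V$. Suppose that $m=f_1(v)<f_0(v)$. Then
\[
m+1\le h_K(\pi+v)\le(1+\epsilon)\,h_{K_2}(\pi+v)\le(1+\epsilon)\,m .
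\]
Hence $m\ge1/\epsilon\ge N\ge f_0(v)$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Set
\[
u=\ceil{6/\eta},\qquad q=ktu,\qquad\beta=(1+1/u)^2,\qquad r=72k^2t^2u^3+1,
\]
and let $g_i=(i+1)(1+k/q)^i\beta$. Then $(1+k/q)g_i+\beta\le g_{i+1}$, and for $i\le t$,
\[
g_i\le e^{3/u}(i+1)\le(1+\eta)(i+1).
\]
We show by induction that $\cC^{(ir)}(Q)\subseteq g_i\,\cM^{(i)}(Q)$ for $0\le i\le t$. The theorem follows with $T=tr$.

The case $i=0$ is clear. Let $i<t$, $K=\cC^{(ir)}(Q)$ and $R=\cM^{(i)}(Q)$, and assume $K\subseteq g_iR$. Both sets are well-behaved packing sets with integer hull $Q^I$. Let $b$ be $q$-coarse with $h_{Q^I}(b)\le1$ and $h_R(b)\le k+1$. Then $h_K(b)\le g_i(k+1)\le4kt$, so
\[
18u^2q\,h_K(b)+1\le r .
\]
By Proposition~\ref{prop:cg}(i), every $x\in\cC^{(r)}(K)$ satisfies $b^\top x\le\beta$. Such an $x$ also lies in $g_iR$, so Proposition~\ref{prop:step} gives $x\in g_{i+1}\cM(R)$.

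\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The construction builds on the familiar weakness of CG cuts in the presence of continuous variables. The role of a continuous variable is played by an average of many binary variables. We first give a condition under which aggregation cuts are weak.

\begin{lemma}\label{lem:weak}
Let $W\ge2$ be an integer, and let $K\subseteq[0,1]^n$ be a packing set that contains all $0/1$ vectors with at most $W$ ones. Then $(1-1/W)^TK\subseteq\cA^{(T)}(K)$ for all $T\ge1$.
\end{lemma}

\begin{proof}
The hypothesis passes from $K$ to $\cA(K)$, so we may take $T=1$. Let $x\in(1-1/W)K$, and let $a\ge0$ with $h_K(a)\le1$. It suffices to construct a random $y\in\Z^n_+$ with $a^\top y\le1$ and $\mathbb{E}y\ge x$.

Let $B$ consist of the indices of the $\min\{W,n\}$ largest entries of $a$, together with those of its zero entries. Then $a(B)\le1$, and $0<a_j\le1/W$ for $j\notin B$. For $j\in B$, let $y_j\in\{0,1\}$ have mean $x_j$. Put
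\[
\rho=1-\sum_{j\in B}a_jy_j\ge0,\qquad\sigma=\sum_{j\notin B}a_jx_j .
\]
From $a^\top x\le1-1/W$ we get $\mathbb{E}\rho-1/W\ge\sigma$. If $\sigma>0$, independently pick one index $j\notin B$, with probability $a_jx_j/\sigma$, and set
\[
y_j=\floor{\rho/a_j}\ge(\rho-1/W)/a_j .
\]
Set all remaining entries of $y$ to zero. Then $a^\top y\le1$ and $\mathbb{E}y\ge x$.
\end{proof}

Fix an integer $W\ge2$, let $m=W^2$, and start with $Q_0=[0,1]$. Given a well-behaved packing polytope $Q_i$ in a unit cube, put $P_i=Q_i^I$ and
\[
\gamma_i(x)=\min\{\alpha\ge0\mid x\in\alpha P_i\}\qquad(x\ge0).
\]
The function $\gamma_i$ is the maximum of finitely many linear forms with nonnegative rational coefficients, and $\gamma_i(\ones)\ge1$. Define
\[
Q_{i+1}=\Big\{(z,x^1,\dots,x^m)\in[0,1]\times Q_i^m\ \Big|\ \sum_{l=1}^m\gamma_i(x^l)\le W+Wm\,\gamma_i(\ones)(1-z)\Big\}.
\]
By induction, $Q_i$ is a rational packing polytope that contains $(1-1/W)\ones$ and all $0/1$ vectors with at most $W$ ones. For the last property, note that such a vector has at most $W$ nonzero blocks $x^l$, each with $\gamma_i(x^l)\le1$.

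\emph{The split rank of $Q_i$ is at most $i$.} This holds for $i=0$. Assume it for $i$, and let $R=\cS^{(i)}(Q_{i+1})$. The splits that involve a single block show that $R\subseteq[0,1]\times P_i^m$. It remains to check that the points of $R$ with $z\in\{0,1\}$ lie in $P_{i+1}$, because the split set $0<z<1$ then gives $\cS(R)=P_{i+1}$.

All integer points of $\{0\}\times P_i^m$ lie in $Q_{i+1}$, which settles the case $z=0$. Let $z=1$, and write $x^l=\alpha_l\bar x^l$ with $\alpha_l=\gamma_i(x^l)\le1$ and $\bar x^l\in P_i$. Since $\sum_l\alpha_l\le W$, the vector $\alpha$ is a convex combination of $0/1$ vectors $\xi$ with at most $W$ ones. So our point is a convex combination of the points $(1,\xi_1\bar x^1,\dots,\xi_m\bar x^m)$. Each of these is a convex combination of integer points of $\{1\}\times P_i^m$ with at most $W$ nonzero blocks, and all such integer points lie in $Q_{i+1}$.

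\emph{The gap of $Q_i$ is at least $(1-1/W)^2(i+1)$.} Let $c^0=1$ and $c^{i+1}=(1,c^i/m,\dots,c^i/m)$. Then $\ones^\top c^i=i+1$, so $h_{Q_i}(c^i)\ge(1-1/W)(i+1)$. On the other hand, $h_{P_i}(c^i)\le H:=W/(W-1)$ by induction. Indeed, an integer point of $Q_{i+1}$ with $z=0$ has value at most $H$, and one with $z=1$ has value at most
\[
1+\frac Hm\sum_l\gamma_i(x^l)\le1+\frac HW=H .
\]

Together with Lemma~\ref{lem:weak}, these facts show that $Q=Q_t$ has the required properties when $W$ is large enough.

\subsection{Proofs of Theorem~\ref{thm:tail} and Corollary~\ref{cor:rank}}\label{sec:tail}

Fix an integer $u\ge1$, and set $q=1/(60u^2\epsilon)$ and $\beta=(1+\epsilon)(1+1/u)^2\le8$. We claim that $h_Q(b)\le\beta$ for every $q$-coarse $b$ with $h_{Q^I}(b)\le1$.

Suppose not. Take a counterexample $b$ with minimal support, and let $j$ be in its support. By minimality, $h_Q(b-b_je_j)\le\beta$. Since $h_Q(e_j)\ge1$ and $\floor{h_Q(e_j)}e_j\in Q^I$, we also have $b_jh_Q(e_j)\le2b_j\floor{h_Q(e_j)}\le2$. Hence $h_Q(b)\le10$, and so $6u^2q\,h_Q(b)\le1/\epsilon$. Proposition~\ref{prop:cg}(ii) now gives
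\[
h_Q(b)\le(1+\epsilon)\,h_{\cC(Q)}(b)\le\beta,
\]
a contradiction.

By the claim, Proposition~\ref{prop:step} applies to every $x\in Q$ with $R=\cM^{(i)}(Q)$, for $i=0,1,\dots$ in turn. It yields
\begin{equation}\label{eq:tail}
Q\subseteq(1+\beta t)(1+60u^2k\epsilon)^t\,\cM^{(t)}(Q).
\end{equation}
Taking $u=1$ gives the first statement of the theorem. If $\theta=kt\epsilon\le1$, take $u=\ceil{\theta^{-1/3}}\le2\theta^{-1/3}$. The factor in \eqref{eq:tail} is then at most
\[
(1+\theta)(1+\theta^{1/3})^2\,e^{240\theta^{1/3}}\,(t+1),
\]
which gives the second statement.

For the corollary, let $t=\rank_\cM(Q)\ge1$, which we may assume finite, and again let $\theta=kt\epsilon$. The theorem gives $G\le9t\,e^{60\theta}$. Therefore
\[
1+k\epsilon G\le1+9\theta e^{60\theta}\le e^{69\theta},
\]
which is the first bound. The second bound is trivial if $t\ge G$. Otherwise $\theta\le k\epsilon G\le1$, and it follows from the second statement of the theorem.

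\subsection{Proof of Proposition~\ref{prop:tight}}\label{sec:tight}

The averaging steps below are those of the classical derivations of clique inequalities \cite{Chv,LS}.

\paragraph{Part (i).}
If $\epsilon G\le1$, then $\ln(1+\epsilon G)/\epsilon\ge G\ln2$, and we use Theorem~\ref{thm:lower} with $t=\ceil{G}$, $T=2$ and $\eta=\epsilon$. Now let $\epsilon G>1$. Put $W=\ceil{4/\epsilon}$, $n=2W\ceil{G}$ and
\[
Q=\{x\in[0,1]^n\mid nx_j+\ones^\top x\le n+W\ \text{ for all }j\in[n]\}.
\]
Then $Q^I=\{x\in[0,1]^n\mid\ones^\top x\le W\}$. Since $\frac12\ones\in Q$, the gap is at least $G$. Since $(1-1/W)^2\ge1/(1+\epsilon)$, Lemma~\ref{lem:weak} gives $Q\subseteq(1+\epsilon)\,\cC^{(2)}(Q)$.

Suppose that $x(S)\le W+D$ holds after some number of split rounds, where $S\ne\emptyset$ and $D\ge0$. For $j\in S$, the split set $0<x_j<1$ gives the cut $x(S)+Dx_j\le W+D$. Averaging over $j\in S$, we find that after the next round
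\begin{equation}\label{eq:avg}
x(S)\le\frac{W+D}{1+D/|S|}\le W+\frac{D}{1+D/|S|}.
\end{equation}
We reach $Q^I$ in three stages.

First, starting from $D=|S|$, \eqref{eq:avg} gives $x(S)\le W+|S|/(i+1)$ after $i$ rounds. So after $W$ rounds, $x(S)\le2W$ whenever $|S|\le W^2$.

Second, suppose that $x(S)\le2W$ whenever $|S|\le\sigma$, for an integer $\sigma\ge W^2\ge4W$. We have $\sigma+\ceil{\sigma/(4W)}<(1+1/(2W))\sigma$. Averaging therefore gives $x(S)<2W+1$ whenever $|S|\le\sigma+\ceil{\sigma/(4W)}$, and a CG cut restores the bound $2W$. As $n/W^2\le\epsilon G$, we obtain $\ones^\top x\le2W$ after $O(W\ln(1+\epsilon G))$ such rounds.

Third, suppose that $\ones^\top x\le p$ for an integer $p>W$. By \eqref{eq:avg} this inequality is strict after one round, and a CG cut then gives $\ones^\top x\le p-1$. So $2W$ more rounds suffice.

The total number of rounds is $O(\ln(1+\epsilon G)/\epsilon)$.

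\paragraph{Part (ii).}
Let $n=\ceil{G}$, let $L\ge\max\{n,1/\epsilon\}$ be an integer, and put $\delta=1/(2L)$. Let $Q$ be the smallest packing set that contains the points
\[
p^i=(1+\delta)e_i+(1-2\delta^2)\sum_{j>i}e_j,\qquad i\in[n].
\]
Consider $\pi\in\Z^n_+\setminus\{0\}$. If $\ones^\top\pi\le L$ and $i$ is the first index in the support of $\pi$, then
\[
(1+\delta)\ones^\top\pi\ge h_Q(\pi)\ge\pi^\top p^i\ge\ones^\top\pi+\delta-2\delta^2L=\ones^\top\pi .
\]
If $\ones^\top\pi>L$, then $h_Q(\pi)\ge L$ by monotonicity. In both cases $h_Q(\pi)\le(1+1/L)\floor{h_Q(\pi)}$. Thus $Q\subseteq(1+\epsilon)\,\cC(Q)$ by \eqref{eq:cg}.

For $i<j$, all the points $p^l$ satisfy $3\delta x_i+2x_j<3\delta+2$, so $e_i+e_j\notin Q$. Hence $Q^I=\{x\ge0\mid\ones^\top x\le1\}$ and $\gap(Q)\ge h_Q(\ones)\ge n$.

The packing set $\cC(Q)$ lies in $[0,1]^n$ and does not contain $e_i+e_j$, so the second round gives $x_i+x_j\le1$. If $x(S)\le1$ holds whenever $|S|\le\sigma$, then averaging and one more round give it whenever $|S|\le2\sigma-1$. Therefore $\rank_\cC(Q)\le2+\ceil{\log_2n}$.

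\subsection{Proof of Theorem~\ref{thm:cube}}\label{sec:cube}

Write $h=h_Q$. By \eqref{eq:cg}, for all $w\in\Z^n_+$ and all integers $m\ge0$,
\begin{equation}\label{eq:jump}
h(w)>(1+\epsilon)m\quad\Longrightarrow\quad h(w)\ge m+1 .
\end{equation}

\noindent\emph{Claim. Let $\pi\in\Z^n_+$, and let $p$ be an integer with $1\le p\le1/(4\epsilon)$. If $h(\pi)\ge p$, then $h_{Q^I}(\pi)\ge p$.}
\medskip

As in the classical arguments for perfect matrices (see \cite{Lov}), we pass to a minimal weight vector. Let $w\in\Z^n_+$ be entrywise minimal subject to $w\le\pi$ and $h(w)\ge p$, and let $J$ be its support. For $j\in J$, minimality and \eqref{eq:jump} give
\[
h(w-e_j)\le(1+\epsilon)(p-1)\le p-\tfrac34 .
\]
Consequently $h(w)\le p+\frac14$, and every $x\in Q$ with $w^\top x\ge p$ has $x_j\ge\frac34$ for all $j\in J$. In particular, $|J|\le\frac43(p+\frac14)<2p$.

We show by induction on $|S|$ that $h(w+\ones_S)\ge p+|S|$ for all $S\subseteq J$. The case $S=\emptyset$ is clear. Assume the bound for $S$, and let $j\in J\setminus S$. A maximizer $x$ of $w+\ones_S$ over $Q$ has $w^\top x\ge p$, because $x\le\ones$. So
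\[
h(w+\ones_S+e_j)\ge p+|S|+\tfrac34>(1+\epsilon)(p+|S|),
\]
where we used $p+|S|<3p$. Now \eqref{eq:jump} completes the induction.

Taking $S=J$ gives
\[
h(\ones_J)\ge p+|J|-h(w)\ge|J|-\tfrac14>(1+\epsilon)(|J|-1).
\]
By \eqref{eq:jump}, $h(\ones_J)\ge|J|$, so $\ones_J\in Q$. Finally, $\pi^\top\ones_J\ge w^\top\ones_J\ge h(w)\ge p$, which proves the claim.

Now let $K=\cC^{(i)}(Q)$ with $i\ge1$. Let $\pi\in\Z^n_+\setminus\{0\}$ and $m=h_{Q^I}(\pi)\ge1$. If $m+1\le1/(4\epsilon)$, the claim gives $h(\pi)<m+1$, so $h_K(\pi)=m$ is an integer. Otherwise,
\[
\floor{h_K(\pi)}\ge m\ge\frac{m+1}{2}>\frac1{8\epsilon}.
\]
In both cases $h_K(\pi)\le(1+8\epsilon)\floor{h_K(\pi)}$, and \eqref{eq:cg} gives $K\subseteq(1+8\epsilon)\,\cC(K)$. The last statement of the theorem holds because $(1+\epsilon)(1+8\epsilon)\le1+17\epsilon$ for $\epsilon\le1$.

\section{Proof for covering problems}\label{sec:cover}

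\begin{proof}[Proof of Proposition~\ref{prop:cover}]
For a large integer $W$, consider the well-behaved covering polyhedron
\[
P=\{(x,y)\in\R^{2d}_+\times\R_+\mid y\ge W,\ \ x(S)+y/W^2\ge1\ \text{ whenever }|S|=d\},
\]
with the objective $\ones^\top x+dy/W^2$.

Let $P_i=\cC^{(i)}(P)$. A CG cut for $P_i$ has the form $\pi^\top x+\pi_0y\ge\ceil{\mu}$, where $(\pi,\pi_0)$ is integral and nonnegative and $\mu$ is the minimum of the left-hand side over $P_i$. If $\pi_0=0$, then $\mu=0$, because the integer point $(0,W^2)$ lies in $P_i$. If $\pi_0\ge1$, then $\mu\ge W$. Hence $(1+1/W)P_i\subseteq P_{i+1}$. Since $(\ones/d,W)\in P$, the minimum over $P_T$ is at most $(1+1/W)^T(2+d/W)$. This is at most $3$ for large $W$.

On the other hand, a point of $P$ has value at least $d$ if $\ones^\top x\ge d+1$. The same is true if $d$ of its coordinates $x_j$ vanish, since then $y\ge W^2$. One of these alternatives holds at every point of $P$ outside the union of the $2d$ split sets $0<x_j<1$. One of them also holds at every point of $P$ outside
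\[
M=\{(x,y)\mid x_j>-1\ \text{ for all }j,\ \ x(S)>0\ \text{ whenever }|S|=d,\ \ \ones^\top x<d+1\}.
\]
The set $M$ contains no integer point, and it is defined by $2d+\binom{2d}{d}+1\le5^d$ strict inequalities. So the minimum is at least $d$ over both $\cS^{2d}(P)$ and $\cL^{5^d}(P)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABP} G.~Averkov, A.~Basu and J.~Paat. Approximation of corner polyhedra with families of intersection cuts. \emph{SIAM J. Optim.} 28, 2018.

\bibitem{BBCM} A.~Basu, P.~Bonami, G.~Cornu\'ejols and F.~Margot. On the relative strength of split, triangle and quadrilateral cuts. \emph{Math. Program.} 126, 2011.

\bibitem{BN} A.~Bhardwaj and V.~Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

\bibitem{BZ} D.~Bienstock and M.~Zuckerberg. Approximate fixed-rank closures of covering problems. \emph{Math. Program.} 105, 2006.

\bibitem{BDDM} M.~Bodur, A.~Del Pia, S.~S.~Dey and M.~Molinaro. Lower bounds on the lattice-free rank for packing and covering integer programs. arXiv:1710.00031, 2017.

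\bibitem{BDDMP} M.~Bodur, A.~Del Pia, S.~S.~Dey, M.~Molinaro and S.~Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. \emph{Math. Program.} 171, 2018.

\bibitem{Chv} V.~Chv\'atal. Edmonds polytopes and a hierarchy of combinatorial problems. \emph{Discrete Math.} 4, 1973.

\bibitem{CKS} W.~Cook, R.~Kannan and A.~Schrijver. Chv\'atal closures for mixed integer programming problems. \emph{Math. Program.} 47, 1990.

\bibitem{CL} G.~Cornu\'ejols and Y.~Li. Elementary closures for integer programs. \emph{Oper. Res. Lett.} 28, 2001.

\bibitem{DGM} S.~Dash, O.~G\"unl\"uk and M.~Molinaro. On the relative strength of different generalizations of split cuts. \emph{Discrete Optim.} 16, 2015.

\bibitem{DP} A.~Del Pia. A quadratic upper bound on the Chv\'atal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.

\bibitem{EG} J.~Edmonds and R.~Giles. A min-max relation for submodular functions on graphs. \emph{Ann. Discrete Math.} 1, 1977.

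\bibitem{EFRW} F.~Eisenbrand, S.~Fiorini, L.~Rohwedder and J.~Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

\bibitem{LR} Y.~Li and J.-P.~P.~Richard. Cook, Kannan and Schrijver's example revisited. \emph{Discrete Optim.} 5, 2008.

\bibitem{Lov} L.~Lov\'asz. Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Math.} 2, 1972.

\bibitem{LS} L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions and 0-1 optimization. \emph{SIAM J. Optim.} 1, 1991.

\bibitem{Mas} M.~Mastrolilli. High degree sum of squares proofs, Bienstock--Zuckerberg hierarchy, and Chv\'atal--Gomory cuts. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{Ols} J.~E.~Olson. A combinatorial problem on finite Abelian groups, I. \emph{J. Number Theory} 1, 1969.

\end{thebibliography}

\end{document}
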